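# Doubly Logarithmic Depth for Privacy-Preserving Logistic Regression on Bounded, Well-Conditioned Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The cost of training under homomorphic encryption (HE) is governed by multiplicative depth. For logistic regression on $n$ samples, the ensemble gradient descent of Cheon, Kim, Kim and Song reaches statistical accuracy in $O(\log n)$ iterations. We reduce the depth exponentially and determine its leading term. Suppose that the $d$-dimensional features lie in the unit ball and that the Hessian of the loss at the maximum likelihood estimator (MLE) is at least $I/\kappa$ for a public $\kappa$. We construct a real arithmetic circuit of depth $\log_2\log_2(1/\varepsilon)+O(\log\kappa)$ that computes the MLE within $\varepsilon$, even when every gate makes a small error. Its size is linear in $n$ and exponential in $d$. A variant avoids the exponential dependence on $d$, at the price of an arbitrarily small power of $1/\varepsilon$ in the size and an additive depth polynomial in $\kappa$. Conversely, for $\kappa\ge\max(1600,24d)$ and $n\ge 6d$, every real arithmetic circuit for this task has depth at least $\log_2\log_2(1/\varepsilon)+\frac12\log_2\kappa-9$. The results are theoretical, and we report no implementation.

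**INDEX TERMS** Ensemble, homomorphic encryption, lower bound, multiplicative depth, privacy-preserving logistic regression.

## I. INTRODUCTION

Logistic regression is a standard classifier in medicine and finance, where training records are often too sensitive to give to a server. Homomorphic encryption (HE) lets the server train on ciphertexts instead. The server is then limited to additions and multiplications, and the parameters of the scheme grow with the longest chain of multiplications. Iterative optimization is expensive in this setting, because every iteration lengthens that chain.

Cheon, Kim, Kim and Song [6] shortened the chain by running gradient descent (GD) on $B$ blocks of the data and averaging the results. Their Theorem 1 states that the average lies within $O(1/\sqrt n)$ of the maximum likelihood estimator (MLE) after $O(\log(n/B))$ iterations, if the errors in each iteration are small enough. The statistical results behind it are quoted for $B=o(\sqrt n)$, where $\log(n/B)$ has the same order as $\log n$. Each iteration also evaluates a polynomial approximation of the sigmoid. We ask how much depth is necessary in total.

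### A. OUR CONTRIBUTION

We write $\log$ for $\log_2$, and implied constants are absolute unless stated otherwise. We call a dataset *$\kappa$-regular* if its features have norm at most one and the Hessian of the average loss at the MLE is at least $I/\kappa$. For real arithmetic circuits, $\kappa$-regular data and a target distance $\varepsilon\le1/4$ from the MLE, we prove the following.

1. Depth $\log\log(1/\varepsilon)+O(\log\kappa)$ is attained with size $n(\kappa\log(1/\varepsilon))^{O(d)}$ (Theorem 1).
2. For every $0<\delta\le1$, depth $\log\log(1/\varepsilon)+O(\kappa^{3/2}\log^2\kappa+\log(1/\delta))$ is attained with size $n\varepsilon^{-\delta}(\kappa\log(1/\varepsilon))^{O(1)}$ (Theorem 2).
3. If $\kappa\ge\max(1600,24d)$ and $n\ge6d$, then depth $\log\log(1/\varepsilon)+\frac12\log\kappa-9$ is necessary at any size (Theorem 3).

In the regime of [6], where $\kappa$ and $d$ are fixed, the $O(\log n)$ *iterations* are thus replaced by a *total depth* of $\log\log n+O(1)$, with $n\,\mathrm{polylog}(n)$ gates. The guarantee holds for every regular dataset, and the admissible gate error is quantified. Theorem 3 also shows that, for $\kappa$ in the above range, this depth is optimal up to an additive constant even if one only asks for error $O(1/\sqrt n)$ with probability $7/8$ on random data.

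The construction has three ingredients. We first compute the exact average of an ensemble of low-precision GD runs by repeated squaring. Near this average, we rewrite the likelihood equation as a linear system. Accurate entries of that system are available only at large depth, so we solve it by a doubling procedure that accepts corrections to the entries while it runs.

### B. RELATED WORKS

Much of the work on encrypted logistic regression lowers the cost of a single iteration. Examples are the large-scale training of Han *et al.* [10], the fixed-Hessian method of Bonte and Vercauteren [3], and Crockett's circuit with half the depth per iteration [7]. Recently, Zhou *et al.* [17] proved convergence of GD with polynomial activations and combined it with differential privacy. In these methods the depth is proportional to the number of iterations.

Newton-type corrections greatly reduce the number of rounds in distributed estimation [11], [12], where a sigmoid or a matrix inverse does not add a round. Under HE, a direct implementation of Newton's method takes $O(\log\log(1/\varepsilon))$ steps of depth $O(\log\log(1/\varepsilon))$ each, for fixed $\kappa$. General depth reduction [15] gives multiplicative depth proportional to the logarithm of the degree. It loses a constant factor, and the degree of GD is exponential in the number of iterations. We know of no earlier matching depth bounds for the logistic MLE.

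Several of our tools come from elsewhere. The lattice walk in Section III-A is a variant of stochastic Markov gradient descent [1]. The dyadic placement in Section III-B follows the idea of alphabetic codes [9]. Treating monomials as new unknowns, as in Section III-C, is Carleman linearization [4]. The Hessian comparison in Lemma 1 is the self-concordance argument of Bach [2], and the lower bound rests on Erdélyi's Remez inequality [8].

### C. ROAD MAP

Section II fixes the model and collects the tools. Section III constructs the circuits and analyzes their errors. Section IV proves the lower bounds, and Section V lists open problems.

## II. BACKGROUNDS

### A. LOGISTIC REGRESSION ON REGULAR DATASETS

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ for the maximum norm and its operator norm. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$. Given $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $1\le i\le n$, put $z_i=y_ix_i$ and

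$$C(\beta)=\frac1n\sum_{i=1}^n\phi(z_i^T\beta),\qquad \phi(u)=\ln(1+e^{-u}).$$

Let $g=\nabla C$ and $H=\nabla^2C$. With $S(u)=1/(1+e^{-u})$, we have $\phi'(u)=-S(-u)$ and $\phi''(u)=S(u)S(-u)=1/(4\cosh^2(u/2))$.

The dataset is **$\kappa$-regular** if $\|z_i\|\le1$ for all $i$ and $C$ has a minimizer $\widehat\beta$ with $\widehat H:=H(\widehat\beta)\succeq I/\kappa$. For bounded features this follows, after rescaling, from the strong convexity assumed in [6].

**Lemma 1:** A $\kappa$-regular dataset has the following properties.

1. $\kappa\ge4d$ and $\|\widehat\beta\|\le\sqrt\kappa$.
2. $\|g(\beta)\|\le1$, $\ 0\preceq H(\beta)\preceq I/4$ and $\|H(\beta)-H(\beta')\|\le\|\beta-\beta'\|/4$.
3. If $r=\|\beta-\widehat\beta\|$, then $g(\beta)=\bar H(\beta-\widehat\beta)$ for a symmetric $\bar H$ with $\frac{1}{\kappa(1+r)}I\preceq\bar H\preceq\frac14I$.

*Proof:* We have $d/\kappa\le\operatorname{tr}\widehat H\le1/4$. Since $u^2\phi''(u)\le1$, we also have $\|\widehat\beta\|^2/\kappa\le\widehat\beta^T\widehat H\widehat\beta\le1$. Item 2 follows from $|\phi'|\le1$ and $|\phi'''|\le\phi''\le1/4$. The bound $|\phi'''|\le\phi''$ further gives, for any data in the unit ball,

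$$H(\beta')\succeq e^{-\|\beta'-\beta\|}H(\beta).\tag{1}$$

Let $\bar H$ be the average of $H$ on the segment from $\widehat\beta$ to $\beta$. Item 3 follows from (1) and $\int_0^1e^{-tr}dt\ge1/(1+r)$. ∎

From now on we assume $\kappa\ge4d$, so in particular $\kappa\ge4$.

### B. HOMOMORPHIC ENCRYPTION AND CIRCUITS WITH ERRORS

The scheme HEAAN [5] adds and multiplies encrypted real numbers approximately. We model a computation by a *circuit* whose inputs are the constant $1$ and the coordinates of the $z_i$. A gate is either the product of two earlier values or a linear combination of earlier values with public real coefficients.

The *size* is the number of wires. The *depth* of a value is the largest number of product gates on a path leading to it. Hence a value of depth $D$ is a polynomial of degree at most $2^D$ in the inputs. If products with public constants are also charged a level, merging consecutive linear gates turns depth $D$ into at most $2D+1$.

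In an *evaluation with errors $\eta$*, every input and every gate output is perturbed arbitrarily by at most $\eta$. We analyze exact evaluation first and return to errors in Section III-E.

### C. POLYNOMIAL APPROXIMATION

For $f\in\{\phi',\phi''\}$ and $m\ge0$, put $f_m=f^{(m)}/m!$.

**Lemma 2:** For real $u$ and $|v|<1$, we have $|f_m(u)|\le1$ and $f(u+v)=\sum_mf_m(u)v^m$. For $0<\zeta\le1/2$, a circuit of size $O(\kappa\log(\kappa/\zeta))$ and depth $\log(\kappa\log(\kappa/\zeta))+O(1)$ approximates $f_m$ within $\zeta$ on $[-\kappa,\kappa]$. Its coefficients, and its gate values on this interval, are $O(1)$.

*Proof:* If $|\operatorname{Im}u|\le\pi/2$, then $\operatorname{Re}e^{\pm u}\ge0$, so $|f(u)|\le1$. Cauchy's estimate on unit discs gives $|f_m|\le1$ for $|\operatorname{Im}u|\le1/2$, and the expansion follows.

Put $\rho=1+1/(2\kappa)$. The function $t\mapsto f_m(\kappa t)$ is analytic and bounded by one inside the ellipse with foci $\pm1$ and semiaxis sum $\rho$. By Bernstein's theorem [14, Th. 8.1], the $k$-th Chebyshev coefficient of such a function has modulus at most $2\rho^{-k}$. Truncation at degree $K$ therefore has error at most $4\kappa\rho^{-K}$, and $K=O(\kappa\log(\kappa/\zeta))$ suffices. The identities $T_{2k}=2T_k^2-1$ and $T_{2k+1}=2T_kT_{k+1}-T_1$ give all Chebyshev polynomials up to $T_K$ with size $O(K)$ and depth $\lceil\log K\rceil$. ∎

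**Lemma 3 ([8]; see [13] for the sharp form):** Let $Q$ be a trigonometric polynomial of degree at most $k$, and let $0<s\le\pi/2$. If $|Q|\le1$ on $[0,2\pi)$ outside a set of measure at most $s$, then $|Q|\le e^{4ks}$ everywhere.

## III. LOW-DEPTH APPROACH FOR PRIVACY-PRESERVING LOGISTIC REGRESSION

In Sections III-A to III-E the dataset is $\kappa$-regular. All circuits depend only on public parameters. We use the accuracies

$$\varepsilon_j=\kappa^{-3-8\cdot2^j},\qquad \nu_j=\kappa^{-32\cdot2^j},\qquad \tau=\varepsilon_0=\kappa^{-11}.$$

They satisfy

$$\varepsilon_{j+1}=\kappa^3\varepsilon_j^2,\qquad \nu_j\le\kappa^{-10}\varepsilon_j^2,\qquad 4\kappa\varepsilon_{j-1}\le\kappa^{-2^{j+1}}\ \ (j\ge1).\tag{2}$$

Our aim is to reach accuracy $\varepsilon_J$ at depth $J+O(\log\kappa)$, so that each further level doubles the number of correct digits. Algorithm 1 gives the outline.

> **Algorithm 1** Ensemble Start and Linearized Refinement
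>
> **Input:** $z_1,\dots,z_n$ and public parameters $\kappa,J$
> **Output:** $\beta_J$ with $\|\beta_J-\widehat\beta\|\le\varepsilon_J$
>
> 1. Evaluate the gradient at all points of a public grid.
> 2. Compute the mean $\beta_0$ of a randomly rounded GD run on the grid by squaring its transition matrix (Lemma 4).
> 3. In parallel for $j=0,\dots,J$, form an $\varepsilon_j$-accurate matrix $M_j$ of the likelihood equation linearized around $\beta_0$ (Lemma 6).
> 4. Invert $I-M_J$ by doubling, inserting $M_j-M_{j-1}$ at step $j$ (Lemma 5), and read off $\beta_J$.

### A. ENSEMBLE GRADIENT DESCENT ON A GRID

**Lemma 4:** A vector $\beta_0$ with $\|\beta_0-\widehat\beta\|\le\tau$ can be computed

- (a) with depth $O(\log\kappa)$ and size $n\kappa^{O(d)}$, or
- (b) with depth $O(\kappa^{3/2}\log^2\kappa)$ and size $n\kappa^{O(1)}$.

*Proof:* (a) Put $h=\tau^2/(3\kappa^3)$. Let $R$ be the least multiple of $h$ with $R\ge\sqrt\kappa$, and let $\mathcal G=h\mathbb Z^d\cap[-R,R]^d$. The box contains $\widehat\beta$, and its points have norm at most $R\sqrt d\le3\kappa/4$. Thus $r=\|\beta-\widehat\beta\|$ satisfies $1+r\le2\kappa$ on $\mathcal G$. By Lemma 2 we compute, at depth $O(\log\kappa)$, vectors $\tilde g(\beta)$ within $h/\kappa$ of $g(\beta)$ for all $\beta\in\mathcal G$.

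Consider the following walk on $\mathcal G$, started at $0$. At $\beta$, choose $l\in\{1,\dots,d\}$ uniformly, and then choose $s\in\{\pm1\}$ with probability $\frac12+\frac s4\tilde g_l(\beta)$. Move to the projection $\beta^+$ of $\beta-hse_l$ onto the box. The projection does not increase the distance to $\widehat\beta$, so

$$\mathbb E\|\beta^+-\widehat\beta\|^2\le r^2-\frac hd\,\tilde g(\beta)^T(\beta-\widehat\beta)+h^2\le\Big(1-\frac{2h}{\kappa^3}\Big)r^2+3h^2.$$

Here we used $g(\beta)^T(\beta-\widehat\beta)\ge r^2/(2\kappa^2)$ and $1\le d\le\kappa/4$. After $t$ steps, the mean squared distance is at most $\kappa e^{-2ht/\kappa^3}+\tau^2/2$. This is at most $\tau^2$ for a power of two $t=\kappa^{O(1)}$. By Jensen's inequality, the mean position $\beta_0$ is then within $\tau$ of $\widehat\beta$.

The entries of the transition matrix $\Pi$ are affine functions of the $\tilde g(\beta)$, and $\beta_0=\sum_{\beta\in\mathcal G}\Pi^t[0,\beta]\,\beta$. Hence $\log t=O(\log\kappa)$ squarings compute $\beta_0$ deterministically. The size bound follows from $|\mathcal G|=\kappa^{O(d)}$.

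(b) Iterate $\beta\leftarrow\beta-4\tilde g(\beta)$ from $0$, where $\tilde g$ is now within $\tau\kappa^{-3/2}/4$ of $g$ on $\|\beta\|\le\kappa$. If $r\le\sqrt\kappa$, then $\|\beta\|\le2\sqrt\kappa\le\kappa$, and Lemma 1 bounds the next distance by $(1-2\kappa^{-3/2})r+\tau\kappa^{-3/2}$. Thus $r\le\sqrt\kappa$ persists, and $r\le\tau$ after $O(\kappa^{3/2}\log\kappa)$ steps. Each step has depth $O(\log\kappa)$. ∎

Let $c_0$ be the depth of $\beta_0$, and put $u_i=z_i^T\beta_0\in[-\kappa,\kappa]$. We prepare two further quantities.

The first is a preconditioner. Lemma 2 gives a symmetric $\tilde H$ within $\tau/4$ of $H(\beta_0)$, and hence within $\tau/2$ of $\widehat H$. The spectrum of $Z=I-2\tilde H$ lies in $[0,1-1/\kappa]$. Put $P=2\prod_{j<s}(I+Z^{2^j})=2\sum_{k<2^s}Z^k$, so that $I-P\tilde H=Z^{2^s}$. Choosing $s=O(\log\kappa)$ with $\|Z^{2^s}\|\le\kappa\tau$, we obtain

$$\|P\|\le2\kappa,\qquad\|I-P\widehat H\|\le2\kappa\tau.\tag{3}$$

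The second is a family of approximate Taylor coefficients. By Lemma 2, there is $c_1=c_0+O(\log\kappa)$ such that $P$ and all $Pz_i$ have depth at most $c_1$, and for $f\in\{\phi',\phi''\}$ and all $m,i,j$ we can compute

$$\tilde f_{m,i,j}\ \text{ at depth at most } c_1+j,\qquad|\tilde f_{m,i,j}-f_m(u_i)|\le\nu_j.\tag{4}$$

The preconditioner takes size $n\kappa^{O(1)}$, and each number in (4) takes size $(\kappa2^j)^{O(1)}$.

### B. MATRIX POWERS WITH LATE CORRECTIONS

Computing an accurate matrix and then inverting it would add two depths, each of about $\log\log(1/\varepsilon)$. The next lemma lets the two computations overlap.

**Lemma 5:** Let $U_0,\dots,U_J$ be $N\times N$ matrices with sum $U$. Suppose that $U_j$ has depth at most $c+j$ and that $\|U_j\|\le\kappa^{-2^{j+1}}$. With additional size $N^32^{O(J+1)}$, one can compute matrices $V_m$ at depth at most $c+J+6$ such that

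$$\sum_{m\ge0}\|V_m-U^m\|\le\nu_J,$$

where $V_0=I$ and $V_m=0$ for $m>2^{J+6}$. The same statement holds with $\|\cdot\|_\infty$ throughout.

*Proof:* Put $s=J+6$ and $U_j=0$ for $j>J$. For a nonempty word $\omega=j_1\cdots j_m$ over the letters $0,\dots,s+1$, write

$$|\omega|=m,\qquad U_\omega=U_{j_1}\cdots U_{j_m},\qquad \operatorname{wt}(\omega)=\sum_k2^{j_k}.$$

Then $U^m=\sum_{|\omega|=m}U_\omega$ and $\|U_\omega\|\le\kappa^{-2\operatorname{wt}(\omega)}$. Since $\sum_j\kappa^{-2^j}\le1/2$, we have $\sum_\omega\kappa^{-\operatorname{wt}(\omega)}\le1$. Therefore

$$\sum_{\operatorname{wt}(\omega)>W}\|U_\omega\|\le\kappa^{-W}\qquad(W\ge0).\tag{5}$$

Define the *span* $\operatorname{sp}(\omega)$ as follows. Start a counter at $0$ and read $\omega$ from the left. On the letter $j$, round the counter up to a multiple of $2^j$ and then add $2^j$. The span is the final value, and it satisfies $\operatorname{wt}(\omega)\le\operatorname{sp}(\omega)\le2\operatorname{wt}(\omega)$.

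Let $\xi$ be a formal variable. For $0\le t\le s$ and letters $a,b$, let $X_t[a,b]$ be the sum of $\xi^{|\omega|}U_\omega$ over the words $\omega$ that begin with $a$ and satisfy

$$\operatorname{sp}(\omega)\le2^t<\operatorname{sp}(\omega b).$$

The second inequality is automatic when $b\ge t$, because $\operatorname{sp}(\omega b)\ge2^{b+1}$. We have $X_0[a,b]=\mathbf 1_{a=0}\,\xi U_0$, and we claim that

$$X_{t+1}[a,b]=\mathbf 1_{a=t+1}\,\xi U_{t+1}+\mathbf 1_{b>t}\,X_t[a,b]+\sum_{a'\le t}X_t[a,a']\,X_t[a',b].\tag{6}$$

To see this, divide the words of span at most $2^{t+1}$ into three classes.

- *Words containing a letter greater than $t$.* The only such word is the single letter $t+1$. Appending any letter makes its span exceed $2^{t+1}$. This gives the first term.
- *Words of span at most $2^t$.* Appending $b$ makes the span exceed $2^{t+1}$ exactly when $b>t$. This gives the second term.
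- *All other words.* Write $\omega=\omega'\omega''$, where $\omega'$ is the longest prefix of span at most $2^t$. Both parts are nonempty. If $a'\le t$ is the first letter of $\omega''$, maximality means that $\operatorname{sp}(\omega'a')>2^t$. Since $2^{a'}$ divides $2^t$, the counter is rounded to exactly $2^t$ when $a'$ is read. All letters are at most $t$, so $\operatorname{sp}(\omega)=2^t+\operatorname{sp}(\omega'')$. Likewise $\operatorname{sp}(\omega b)=2^t+\operatorname{sp}(\omega''b)$ for $b\le t$, while for $b>t$ both conditions on $b$ are automatic. These words therefore correspond bijectively to the pairs $(\omega',\omega'')$ in the third term.

We evaluate (6) coefficientwise in $\xi$. By induction, $X_t$ has depth at most $c+t$. Its degree in $\xi$ is at most $2^t$, which gives the size bound. By (5), all its coefficient matrices have norm at most one.

For $m\ge1$, let $V_m$ be the coefficient of $\xi^m$ in $\sum_aX_s[a,s+1]$. This sum contains each word of span at most $2^s$ exactly once. Every omitted word has weight greater than $2^{s-1}=32\cdot2^J$, so (5) gives the error bound. ∎

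### C. LINEARIZATION OF THE LIKELIHOOD EQUATION

**Lemma 6:** Let $J\ge1$ and $N_J=\binom{2^{J+2}+d}{d}$. A vector $\beta_J$ with $\|\beta_J-\widehat\beta\|\le\varepsilon_J$ can be computed at depth $c_1+J+O(1)$ with additional size $nN_J^3(\kappa2^J)^{O(1)}$.

*Proof:* Put $\sigma=\kappa^{-5}$ and $q=\sigma\sqrt d$, so that $q\le\kappa^{-9/2}/2\le\kappa^{-4}/4$. With $f=\phi'$, consider the rescaled GD map

$$\Phi(w)=w-\sigma^{-1}Pg(\beta_0+\sigma w)=w-\sum_{m\ge0}\frac{\sigma^{m-1}}n\sum_{i=1}^nf_m(u_i)(z_i^Tw)^mPz_i.\tag{7}$$

It fixes $\widehat w=(\widehat\beta-\beta_0)/\sigma$, and $\|\widehat w\|\le\kappa^{-6}$. Write its coordinates as power series $\Phi_l(w)=\sum_{\gamma\in\mathbb N^d}\Phi_{l,\gamma}w^\gamma$, and put $\|\Phi\|_*=\max_l\sum_\gamma|\Phi_{l,\gamma}|$.

*Step 1: The coefficients are small.* The absolute coefficients of $(z_i^Tw)^m$ sum to at most $d^{m/2}$. Hence the $m$-th summand in (7) has norm at most $2\kappa^6q^m$, and the summands with $m\ge2$ contribute at most $\frac23\kappa^{-3}$. The constant term contributes at most $\kappa^{-5}/2$, since $\|g(\beta_0)\|\le\tau/4$. The linear part of $\Phi$ is $I-PH(\beta_0)$, which contributes at most $\sqrt d\,(2\kappa\tau+\kappa\tau/2)\le\kappa^{-9}$ by (3). Thus $\|\Phi\|_*\le\kappa^{-3}$.

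*Step 2: Approximations of increasing depth.* For $0\le j\le J$, obtain $\Phi^{[j]}$ from (7) by keeping only $m\le2^{j+2}$ and replacing $f_m(u_i)$ by $\tilde f_{m,i,j}$. By (2) and (4),

$$\|\Phi^{[j]}-\Phi\|_*\le3\kappa^6\big(\nu_j+q^{2^{j+2}+1}\big)\le\varepsilon_j.$$

Each required monomial $z_i^\gamma$ of degree at least two is a product of two monomials of about half its degree, so all of them have depth at most $j+2$. Hence the coefficients of $\Phi^{[j]}$ have depth $c_1+j+O(1)$. Computing them for all $j$ takes size $nN_J(\kappa2^J)^{O(1)}$.

*Step 3: A linear system.* Let $\Gamma=\{\alpha\in\mathbb N^d:|\alpha|\le2^{J+2}\}$, which has $N_J$ elements, and let $v=(\widehat w^\alpha)_{\alpha\in\Gamma}$. For $\alpha\ne0$, let $l=l(\alpha)$ be the first index with $\alpha_l>0$. The fixed-point equation gives

$$\widehat w^\alpha=\widehat w^{\alpha-e_l}\Phi_l(\widehat w)=\sum_\gamma\Phi_{l,\gamma}\,\widehat w^{\alpha-e_l+\gamma}.\tag{8}$$

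Define a $\Gamma\times\Gamma$ matrix by $M[\alpha,\alpha-e_l+\gamma]=\Phi_{l,\gamma}$ whenever $\alpha\ne0$ and the column index lies in $\Gamma$. All other entries are zero. Define $M_j$ from $\Phi^{[j]}$ in the same way. Then $\|M\|_\infty\le\kappa^{-3}$ and $\|M_j-M\|_\infty\le\varepsilon_j$.

Let $\chi$ be the indicator vector of $0\in\Gamma$. The terms of (8) missing from $Mv$ have degree greater than $2^{J+2}$, so

$$\|v-\chi-Mv\|_\infty\le\kappa^{-3}\kappa^{-6\cdot2^{J+2}}\le\varepsilon_J.$$

Since $\|v\|_\infty=1$, we get $\|(I-M_J)v-\chi\|_\infty\le2\varepsilon_J$. Since $\|(I-M_J)^{-1}\|_\infty\le2$, it follows that $\|v-(I-M_J)^{-1}\chi\|_\infty\le4\varepsilon_J$.

*Step 4: Solving the system.* Put $U_0=M_0$ and $U_j=M_j-M_{j-1}$. We have $\|U_0\|_\infty\le\kappa^{-2}$ and $\|U_j\|_\infty\le2\varepsilon_{j-1}$, so Lemma 5 applies by (2). The vector $\tilde v=\sum_mV_m\chi$ has depth $c_1+J+O(1)$ and satisfies $\|\tilde v-v\|_\infty\le4\varepsilon_J+\nu_J\le5\varepsilon_J$. Set

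$$\beta_J=\beta_0+\sigma(\tilde v_{e_1},\dots,\tilde v_{e_d})^T.$$

Its distance to $\widehat\beta$ is at most $5q\varepsilon_J\le\varepsilon_J$. ∎

### D. NEWTON STEPS AT CONSTANT ADDITIONAL DEPTH

The number $N_J$ is large when $d$ is large. We can stop the linearization at a lower accuracy and finish with Newton steps. By Lemma 5, each step adds only a constant to the depth, including its sigmoid evaluations and its matrix inversion.

**Lemma 7:** Let $c\ge c_1$ and $J\ge0$. Suppose that $\beta_0,\dots,\beta_J$ begin with the vector of Lemma 4, that $\beta_j$ has depth at most $c+j$, and that $\|\beta_j-\widehat\beta\|\le\varepsilon_j$. Then a vector $\beta_{J+1}$ with $\|\beta_{J+1}-\widehat\beta\|\le\varepsilon_{J+1}$ can be computed at depth $c+J+O(1)$ with additional size $n(\kappa2^J)^{O(1)}$.

*Proof:* For each $i$ and each $j\le J$, apply Lemma 5 to the scalars $U_0=0$ and $U_a=z_i^T(\beta_a-\beta_{a-1})$, $1\le a\le j$. They have depth at most $c+1+a$ and satisfy $|U_a|\le2\varepsilon_{a-1}$. Their sum $U=z_i^T\beta_j-u_i$ has modulus at most $1/2$. For $f\in\{\phi',\phi''\}$, Lemma 2 and (4) give

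$$\Big|\sum_m\tilde f_{m,i,j}V_m-f(z_i^T\beta_j)\Big|\le\nu_j\sum_m|V_m|+\sum_m|V_m-U^m|\le4\nu_j\le\varepsilon_j^2.$$

Multiply these approximations by $z_iz_i^T$ or $z_i$ and average over $i$. This yields symmetric matrices $H_j$ at depth $c+j+O(1)$ and a vector $\tilde g$ at depth $c+J+O(1)$ with

$$\|H_j-\widehat H\|\le\varepsilon_j^2+\varepsilon_j/4\le\varepsilon_j,\qquad\|\tilde g-g(\beta_J)\|\le\varepsilon_J^2.$$

Now apply Lemma 5 to $U_0=I-PH_0$ and $U_j=P(H_{j-1}-H_j)$. This is allowed by (2) and (3), because $\|U_0\|\le4\kappa\tau\le\kappa^{-2}$ and $\|U_j\|\le4\kappa\varepsilon_{j-1}$. Here $U=I-PH_J$, so $\sum_mU^mP=H_J^{-1}$. The matrix $G=\sum_mV_mP$ is therefore within $2\kappa\nu_J\le\varepsilon_J$ of $H_J^{-1}$. Since $\|H_J^{-1}\|\le2\kappa$, we obtain $\|G\|\le3\kappa$ and $\|I-G\widehat H\|\le3\kappa\varepsilon_J$.

Set $\beta_{J+1}=\beta_J-G\tilde g$. The Lipschitz bound on $H$ gives $\|\tilde g-\widehat H(\beta_J-\widehat\beta)\|\le\frac98\varepsilon_J^2$. Hence

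$$\|\beta_{J+1}-\widehat\beta\|\le3\kappa\varepsilon_J^2+\tfrac{27}8\kappa\varepsilon_J^2\le\kappa^3\varepsilon_J^2=\varepsilon_{J+1}.\qquad∎$$

### E. THE CIRCUITS WITH ERRORS AND THEIR ACCURACY

Let $0<\varepsilon\le1/4$ and $J=\lfloor\log\log(1/\varepsilon)\rfloor\ge1$. Then $\varepsilon_J\le2^{-16\cdot2^J}\le\varepsilon^8\le\varepsilon/2$. We compute $\beta_J$ in two ways.

*The first circuit* combines Lemma 4(a) with Lemma 6, and has depth $J+O(\log\kappa)$. Since $N_J\le(2^{J+2}+1)^d$, its size is $n(\kappa\log(1/\varepsilon))^{O(d)}$.

*The second circuit* has a parameter $0<\delta\le1$ and starts from Lemma 4(b). Put

$$k=\lceil\log(12\log(d+1)/\delta)\rceil,\qquad J_0=\max(0,J-k).$$

Compute $\beta_1,\dots,\beta_{J_0}$ in parallel by Lemma 6. For $1\le j\le J_0$, we have $2^j\le2^{-k}\log(1/\varepsilon)$, and therefore $N_j^3\le(d+1)^{12\cdot2^j}\le\varepsilon^{-\delta}$. Then apply Lemma 7 at most $k$ times to reach $\beta_J$. Each application increases $c$ by an absolute constant, so the depth is $c_1+J+O(k)$, where $k=O(\log\kappa+\log(1/\delta))$.

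It remains to allow gate errors. Put $\Lambda=\kappa+\log\log(1/\varepsilon)$. Both circuits have the following three properties.

1. *Every path has at most $\ell=O(\Lambda^3)$ gates of either type.* A path crosses $O(\kappa^2+J)$ blocks, each of which is a polynomial evaluation, a table of monomials, a chain of squarings or an instance of (6). Each block, with the gates joining it to the next, contributes $O(J+\log\kappa)$ gates.
2. *All exact gate values are at most $\kappa^{O(1)}$ in modulus.* The Chebyshev values, transition probabilities, monomials, powers of $Z$ and coefficients of $X_t$ are bounded by one. The iterates, approximate gradients and Hessians, coefficients of $\Phi^{[j]}$, the matrix $G$, and $P$ with its partial products are $O(\kappa)$. The remaining gates multiply or add these quantities within the displayed formulas.
3. *The absolute coefficients of each linear gate sum to at most $(\kappa2^J)^{O(d)}$.* Sums over the samples have weights at most $\kappa^5/n$. In (7) this holds because a multinomial coefficient is at most $d^m\le\sigma^{-m}$. Every other linear gate has $(\kappa2^J)^{O(d)}$ terms, with coefficients at most $\kappa^{O(1)}$.

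Let $A=2^{O(\Lambda^2)}$, $A\ge1$, bound the quantities in items 2 and 3. Suppose that the inputs of a gate have errors at most $E\le1$. Its output then has error at most $AE+\eta$ if the gate is linear, and at most $2AE+E^2+\eta$ if it is a product. By induction, all errors are at most $(4A)^\ell\eta$, provided that this number is at most one. Hence errors $\eta\le\varepsilon(4A)^{-\ell}/(2\sqrt d)$ move the output by at most $\varepsilon/2$.

We have proved the following two theorems, in which $C_0$ is an absolute constant.

**Theorem 1:** For all $n,d\ge1$, $\kappa\ge4d$ and $0<\varepsilon\le1/4$, there is a circuit of depth at most

$$\log\log(1/\varepsilon)+O(\log\kappa)$$

and size $n(\kappa\log(1/\varepsilon))^{O(d)}$ whose output is within $\varepsilon$ of $\widehat\beta$ on every $\kappa$-regular dataset. This holds for every evaluation with errors $\eta\le\varepsilon\,2^{-C_0(\kappa+\log\log(1/\varepsilon))^5}$.

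**Theorem 2:** For the same parameters and every $0<\delta\le1$, the same accuracy and error tolerance on $\kappa$-regular datasets are attained by a circuit of depth at most

$$\log\log(1/\varepsilon)+O\big(\kappa^{3/2}\log^2\kappa+\log(1/\delta)\big)$$

and size $n\varepsilon^{-\delta}(\kappa\log(1/\varepsilon))^{O(1)}$.

*Remark 1:* For fixed $\kappa$, the tolerance corresponds to $(1+o(1))\log(1/\varepsilon)$ bits of absolute precision per gate as $\varepsilon\to0$.

*Remark 2:* The choice $\delta=1/\log(1/\varepsilon)$ in Theorem 2 gives size $n(\kappa\log(1/\varepsilon))^{O(1)}$ and depth $O(\log\log(1/\varepsilon)+\kappa^{3/2}\log^2\kappa)$. The term polynomial in $\kappa$ comes only from computing $\beta_0$. Any other method that reaches the fixed accuracy $\kappa^{-11}$ can supply $\beta_0$ to Lemmas 6 and 7.

### F. STATISTICAL GUARANTEE

A *$\kappa$-model* is a distribution of $(x,y)$ with $\|x\|\le1$ and $\Pr(y\mid x)=S(yx^T\beta^*)$ whose Fisher information $\mathcal I=\mathbb E[\phi''(x^T\beta^*)xx^T]$ satisfies $\mathcal I\succeq2I/\kappa$.

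**Corollary 1:** Draw $n\ge4$ independent samples from a $\kappa$-model. The circuit of Theorem 1 with $\varepsilon=1/n$ has depth $\log\log n+O(\log\kappa)$, and its output $\tilde\beta$ is within $1/n$ of the MLE with probability at least $1-17\kappa^2/n$. For a fixed model, $\sqrt n(\tilde\beta-\beta^*)$ converges in distribution to $N(0,\mathcal I^{-1})$.

*Proof:* We have $\mathbb E\|g(\beta^*)\|^2\le1/n$ and, in the Frobenius norm, $\mathbb E\|H(\beta^*)-\mathcal I\|_F^2\le1/(16n)$. By Markov's inequality, with probability at least $1-17\kappa^2/n$ both $\|g(\beta^*)\|\le1/(4\kappa)$ and $H(\beta^*)\succeq3I/(2\kappa)$ hold. On the sphere $\|\beta-\beta^*\|=r=1/3$, inequality (1) then gives

$$g(\beta)^T(\beta-\beta^*)\ge\frac{3r^2}{2\kappa(1+r)}-\frac r{4\kappa}>0.$$

So $C$ has a minimizer inside the sphere, and $\widehat H\succeq e^{-1/3}\cdot3I/(2\kappa)\succeq I/\kappa$. The dataset is thus $\kappa$-regular, and Theorem 1 applies. The limit law follows from the classical convergence of $\sqrt n(\widehat\beta-\beta^*)$ to $N(0,\mathcal I^{-1})$ [16, Ch. 5]. ∎

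## IV. OPTIMALITY

In this section, circuits may have any size and are evaluated exactly. The argument uses scaling. Multiplying the first feature by $a$ divides the first regression coefficient by $a$, while the output of a circuit remains a polynomial in $a$.

Let $\kappa\ge\max(1600,24d)$, $\ 0<\varepsilon\le1/4$ and $a_0=5/\sqrt\kappa\le1/8$. The set of $\theta\in[0,2\pi)$ with $|\cos\theta|<a_0$ has measure $4\arcsin a_0\le2\pi a_0$.

Suppose that $F$ is a polynomial of degree at most $2^D$, that $b\ge\ln2$, and that $|F(\cos\theta)-b/\cos\theta|\le\varepsilon$ outside a set of measure at most $s$, where $0<s\le\pi/2$. Apply Lemma 3 to $(\cos\theta\,F(\cos\theta)-b)/\varepsilon$ at $\theta=\pi/2$. This gives $b/\varepsilon\le\exp(4(2^D+1)s)$. Since $\ln(b/\varepsilon)\ge\frac12\log(1/\varepsilon)$ for $\varepsilon\le1/4$, we obtain

$$2^D\ge\frac{\log(1/\varepsilon)}{16s}.\tag{9}$$

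### A. WORST-CASE DATASETS

Let $n\ge6d$ and $k=\lfloor n/(6d)\rfloor\ge n/(12d)$. Let the $z_i$ consist of $2dk$ copies of $ae_1$, $\ dk$ copies of $-ae_1$, and $k$ copies each of $e_l$ and $-e_l$ for $2\le l\le d$, padded with zero vectors. The minimizer is $(\ln2/a)e_1$. The Hessian there is diagonal, with entries

$$\frac{2dka^2}{3n}\ge\frac{a^2}{18}\qquad\text{and}\qquad\frac k{2n}\ge\frac1{24d}.$$

The dataset is therefore $\kappa$-regular whenever $a_0\le|a|\le1$. Suppose that a circuit of depth $D$ is $\varepsilon$-accurate on all these datasets. Its first output, as a polynomial in $a$, then satisfies the hypothesis of (9) with $b=\ln2$ and $s=2\pi a_0$. Hence

$$2^D\ge\frac{\sqrt\kappa\,\log(1/\varepsilon)}{160\pi}.$$

### B. RANDOM DATASETS

Let $x$ equal $e_1$ with probability $1/2$, and each of $0,e_2,\dots,e_d$ with probability $1/(2d)$. Draw $n$ independent samples with labels generated from the parameter $e_1$, and then multiply the first feature by $a$. This produces, on one probability space for all $a\ne0$, a sample from a logistic model with $\beta^*=e_1/a$. Its Fisher information is diagonal, with entries $a^2\phi''(1)/2\ge a^2/12$ and $1/(8d)$. It is thus a $\kappa$-model whenever $a_0\le|a|\le1$.

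Suppose that a circuit of depth at most $D$, possibly random but independent of the data, estimates $\beta^*$ within $\varepsilon$ with failure probability at most $p\le1/8$ in each of these models. Put $a=\cos\theta$. By Fubini's theorem, the set of $\theta$ with $|\cos\theta|\ge a_0$ at which the circuit fails has expected measure at most $2\pi p$. Fix a sample and a circuit for which this measure is at most $2\pi p$. The first output is now a fixed polynomial in $a$, and (9) applies with $b=1$ and $s=2\pi(a_0+p)\le\pi/2$. Hence

$$2^D\ge\frac{\log(1/\varepsilon)}{32\pi(a_0+p)}.$$

Since $160\pi<2^9$ and $32\pi<2^7$, we have proved the following.

**Theorem 3:** Let $\kappa\ge\max(1600,24d)$ and $0<\varepsilon\le1/4$.

- (a) If $n\ge6d$, every circuit whose output is within $\varepsilon$ of the MLE on all $\kappa$-regular datasets of size $n$ has depth at least $\log\log(1/\varepsilon)+\frac12\log\kappa-9$.
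- (b) Let $0\le p\le1/8$. Suppose that a possibly random circuit of depth at most $D$, independent of the data, has output within $\varepsilon$ of $\beta^*$ with probability at least $1-p$ under every $\kappa$-model. Then $D\ge\log\log(1/\varepsilon)-\log(p+5/\sqrt\kappa)-7$.

*Remark 3:* For $\varepsilon=O(1/\sqrt n)$, part (b) gives $D\ge\log\log n-O(1)$. This matches Corollary 1 up to an additive constant for each fixed $\kappa$ in the stated range.

*Remark 4:* The proof is unchanged if the circuit receives $x_i$ and $y_i$ separately. It does not cover bitwise encodings, nonpolynomial operations, or nonlinear preprocessing of the features by the data owner.

## V. CONCLUSIONS

On $\kappa$-regular data, the logistic MLE can be computed within $\varepsilon$ at depth $\log\log(1/\varepsilon)+O(\log\kappa)$, with errors at every gate. For $\kappa\ge\max(1600,24d)$ and $n\ge6d$, no real arithmetic circuit improves the coefficient of the first term or the order of the second. For fixed $\kappa$ and $d$, this replaces the logarithmic iteration count of [6] by a total depth of $\log\log n+O(1)$.

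Our constants are large, and we make no claim of a speedup at practical parameters. Two questions remain open. The first is the optimal coefficient of $\log\kappa$. The second is whether the depth of Theorem 1 can be reached with size polynomial in $n$, $\kappa$ and $\log(1/\varepsilon)$.
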